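# The Price of Heterogeneous Penetration: Count-Based Max-Pressure Control Guarantees Exactly $\xi_{\min}/\xi_{\max}$ of Capacity in Point-Queue Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Max-pressure (MP) signal control stabilizes every admissible demand when all vehicles are observed. With connected vehicle (CV) data, only a sample is observed, and the sampling rate differs between origins. We determine the exact worst-case cost of this heterogeneity for MP control based on CV counts. The setting is a network of first-in-first-out point queues with Poisson demand and known turning ratios, in which any green may be withheld and each vehicle keeps the connection status drawn at its origin. If all penetration rates lie in $[\xi_{\min},\xi_{\max}]$, we prove that every such network is stable at every load below $\xi_{\min}/\xi_{\max}$. We then prove that this fraction is optimal. For every larger number, we construct a network with a smaller load and two constant penetration rates in which the queues diverge almost surely and, with positive probability, no vehicle ever leaves. These networks are large and contain a cycle. Thus arbitrarily small heterogeneity can destroy throughput optimality, and connecting more vehicles can destabilize a stable network. Dividing each count by the exact nominal penetration rate of its movement does not improve the worst case. Weighting each CV by the inverse penetration rate of its origin restores the whole admissible region.

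## 1. Introduction

Max-pressure (MP) control gives the green to the movements whose queues most exceed the queues downstream of them. It was introduced for communication networks by Tassiulas and Ephremides (1992) and adapted to traffic signals by Wongpiromsarn et al. (2012) and Varaiya (2013). It is decentralized and needs no demand forecast. In the store-and-forward model, it stabilizes every demand in the interior of the admissible region.

This guarantee assumes that the queues are known. Xiao et al. (2015) and Charalambous et al. (2023) extended it to unbiased estimates and noisy measurements. Connected vehicles (CVs) are now an attractive source of queue information, and Li et al. (2021) found in simulation that MP control with CV-based estimates works well at modest penetration rates.

The closest work is that of Tan et al. (2025), who asked what happens when penetration rates differ across the network. They proposed a controller based on CV travel times and analyzed it in a continuum traffic model. Subject to an observation condition, their Theorem 3 and Corollary 1 assert that heterogeneity costs no capacity, both for that controller and for MP control based on CV counts. The review by Asif et al. (2026) reports these stability conditions in its account of partially connected environments.

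That analysis assigns a fixed penetration rate to each movement. A vehicle, however, keeps its connection status as it travels. Downstream of a merge, the share of CVs depends on which approaches the signals have recently served, and this share in turn affects the next signal decisions. *To our knowledge, the capacity that MP control retains under this feedback has not been determined.*

We answer this question for count-based MP control in the point-queue model of Section 2. The contributions are as follows.

- **A guarantee for every network.** If all penetration rates lie in $[\xi_{\min},\xi_{\max}]$, the controller is stable at every load below $\xi_{\min}/\xi_{\max}$. The network may contain cycles, and the rates may be unknown and vary in time (Theorem 1).
- **A matching limit.** No larger fraction holds for all networks, even with constant demand and two constant penetration rates. Above the threshold, the controller can keep the only exit of a network red forever. This remains true after exact calibration by movement (Theorem 2).
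- **A remedy.** Calibration by origin restores throughput optimality, and an explicit guarantee remains when the calibration is inexact (Corollary 1).

The proof of Theorem 1 builds on the quadratic drift argument of Tassiulas and Ephremides (1992). It does not follow from results on approximate pressure maximization (Lin and Shroff, 2006), because a small relative error in two queues can reverse the sign of their difference. Theorem 2 belongs to the tradition of unstable subcritical networks (Lu and Kumar, 1991; Rybko and Stolyar, 1992; Bramson, 1994) and uses fluid limits in the manner of Dai (1995). Bramson et al. (2021) proved instability for MaxWeight, which omits the downstream term. The controller studied here includes that term and is throughput optimal under homogeneous penetration, so a different mechanism is needed.

## 2. Preliminaries

The main symbols are listed in Appendix A.

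### 2.1 Network definition

Let $\mathcal M$ be a finite set of movements. Movement $j$ has a first-in-first-out (FIFO) point queue and a saturation flow of $c_j\in\{1,2,\dots\}$ vehicles per slot. A vehicle discharged from $j$ joins movement $i$ with probability $r_{ji}$ and leaves with the remaining probability, independently of everything else. The matrix $\mathbf r$ has spectral radius below one.

The feasible signal states form a set $\mathbf S\subseteq\{0,1\}^{\mathcal M}$. Every movement is green in some state. Any green may be withheld: if $\mathbf s\in\mathbf S$ and $\mathbf s'\le\mathbf s$ is binary, then $\mathbf s'\in\mathbf S$.

Exogenous arrivals at $j$ are Poisson with mean $\lambda_j$ per slot, independent across slots and movements. A movement with $\lambda_j>0$ is an *origin*. The nominal flows are $\mathbf f=(\mathbf I-\mathbf r^\top)^{-1}\boldsymbol\lambda$. Movements with $f_j=0$ are never used and are deleted.

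### 2.2 Traffic flow dynamics

The network starts empty. Let $\mathcal J_j(t)$ be the set of vehicles in queue $j$ at the start of slot $t$. Write $z_j(t)=|\mathcal J_j(t)|$ and $z(t)=\sum_jz_j(t)$.

During slot $t$, movement $j$ discharges its first $\min\{c_js_j(t),z_j(t)\}$ vehicles. Discharged and new vehicles join their queues at the end of the slot. Vehicles from the same movement keep their order, and different sources join in a fixed order.

On entry, vehicle $v$ receives an independent weight $\beta_v\in[0,1]$, which it keeps. Its mean $\xi_v$ depends only on the origin and the entry slot, and

$$0<\xi_{\min}\le\xi_v\le\xi_{\max}.$$

In the CV case, $\beta_v$ indicates whether the vehicle is connected, and $\xi_v$ is the penetration rate of its origin. We write $\kappa=\xi_{\max}/\xi_{\min}$.

## 3. Methodology

### 3.1 Generalized count-based MP controller

Fix constants $b_j>0$. The traffic state and the pressure of movement $j$ are

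$$w_j(t)=b_j\sum_{v\in\mathcal J_j(t)}\beta_v,\qquad P_j(t)=w_j(t)-\sum_i r_{ji}w_i(t).$$

The controller selects

$$\mathbf s(t)\in\arg\max_{\mathbf s\in\mathbf S}\sum_jc_js_jP_j(t).\tag{1}$$

Ties are broken by any rule that does not look into the future. Since greens may be withheld, every green movement has $P_j\ge0$.

### 3.2 Three ways of using CV counts

*Raw counts* use $b_j=1$. This is queue-based MP control applied to CVs only.

*Calibration by movement* uses $b_j=1/\bar\xi_j$. For constant origin rates $\xi_i$, the nominal penetration rate of movement $j$ is $\bar\xi_j=f_j^{cv}/f_j$, where $\mathbf f^{cv}=(\mathbf I-\mathbf r^\top)^{-1}(\lambda_i\xi_i)_{i}$.

*Calibration by origin* lets each CV carry the weight $1/\hat\xi_v$, where $\hat\xi_v$ is an estimate of $\xi_v$. The estimates are fixed in advance and bounded away from zero. This is the weighting of Horvitz and Thompson (1952). It fits Section 2.2 after all weights are multiplied by one constant, which does not affect (1).

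## 4. Road Network Stability

### 4.1 Definitions

**Definition 1 (Stability).** The network is strongly stable if
$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\,z(t)<\infty.$$

**Definition 2 (Load).** The load $\rho$ is the least number such that $(f_j/c_j)_j\in\rho\,\mathrm{conv}(\mathbf S)$.

The interior of the admissible demand region corresponds to $\rho<1$. A controller is throughput optimal if it is stable whenever $\rho<1$.

### 4.2 A sufficient condition for stability

The signals depend on the weights, so the vehicles in a queue are not an independent sample. Two lemmas deal with this dependence. Both hold under any signal control.

Fix an integer $k\ge|\mathcal M|$. A vehicle is *young* if it has been discharged fewer than $k$ times, and *old* otherwise. Let $z^{y}(t)$ be the number of young vehicles present, and put

$$e_j(t)=\sum_{v\in\mathcal J_j(t),\ v\text{ young}}(\beta_v-\xi_v),\qquad |e|=\sum_j|e_j|.$$

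In both lemmas we draw the whole route of each vehicle when it enters, without revealing it to the controller.

**Lemma 1 (Sampling error).** For every $k$ and $\zeta>0$ there is a constant $C_{k,\zeta}$ such that $\mathbb E|e(t)|\le\zeta\,\mathbb Ez(t)+C_{k,\zeta}$ for all $t$.

*Proof of Lemma 1.* Condition on all arrivals and routes. The *history* of a vehicle is the list of movements it has visited, including the current one. Young vehicles have finitely many possible histories $\pi$. Let $n_\pi$ be the number present at time $t$ with history $\pi$.

The vector $\mathbf n=(n_\pi)$ determines which young vehicles are in each queue. Indeed, vehicles whose routes begin with $\pi$ travel along $\pi$ in order of arrival, by FIFO. Once we know which of them have reached the last movement of $\pi$, those still there are the last $n_\pi$, and the others have been discharged. This tells us which vehicles have reached the end of each one-step extension of $\pi$. The claim follows by induction on the length of $\pi$.

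Hence $e_j(t)$ belongs to a family $\{e_j(\mathbf n)\}$ in which each member is a sum of at most $|\mathbf n|=\sum_\pi n_\pi$ independent centered weights. Hoeffding's (1963) inequality gives, for $u\ge0$,

$$\Pr\big(|e_j(\mathbf n)|>\zeta|\mathbf n|+u\big)\le2\exp\big(-2\zeta^2|\mathbf n|-4\zeta u\big).$$

The right side is summable over $\mathbf n$ and integrable over $u$. So $\mathbb E\sup_{\mathbf n}(|e_j(\mathbf n)|-\zeta|\mathbf n|)^+$ is bounded uniformly in $t$. Replace $\zeta$ by $\zeta/|\mathcal M|$ and sum over $j$. ∎

**Lemma 2 (Young vehicles control the total).** There are random variables $Z_t\ge0$ and a constant $C$, none depending on $k$, such that $z(t)\le C(z^y(t)+Z_t)$ and $\mathbb EZ_t\le C$ for all $t$.

*Proof of Lemma 2.* For each $j$, fix a path $\pi_j$ of positive probability from an origin to $j$ that repeats no movement. Vehicles whose routes begin with $\pi_j$ form a Poisson stream of rate $\alpha_j>0$. Let $A_j(h)$ be the number of them that arrived in the last $h$ slots, and put

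$$Z_t^j=\max_{0\le h\le t}\big(\alpha_jh/2-A_j(h)\big).$$

This is the maximum of a random walk with negative drift and increments bounded above. Its mean is therefore bounded uniformly in $t$.

Suppose the first vehicle in queue $j$ joined it in slot $t-h-1$. By FIFO, none of the $A_j(h)$ vehicles has yet been discharged from $j$. They are all present and young, so $\alpha_jh/2\le z^y(t)+Z_t^j$.

Every old vehicle in queue $j$ was discharged into it during the last $h+1$ slots. There are thus at most $(h+1)\sum_ic_i$ of them. Sum over $j$ and take $Z_t=1+\sum_jZ_t^j$. ∎

**Theorem 1 (Stability below the penetration ratio).** In every network of Section 2, and for all constants $b_j>0$, controller (1) is strongly stable if $\rho<\xi_{\min}/\xi_{\max}$.

*Proof of Theorem 1.* Let $Y_j=\sum_{v\in\mathcal J_j}\beta_v-e_j$, which counts young vehicles by their means and old vehicles by their weights. Define

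$$\tilde w_j=b_jY_j,\quad \tilde{\mathbf P}=(\mathbf I-\mathbf r)\tilde{\mathbf w},\quad \Pi=\max_{\mathbf s\in\mathbf S}\sum_jc_js_j\tilde P_j,\quad \nu=\Big(1+\sum_jb_jY_j^2\Big)^{1/2}.$$

Write $\Delta$ for the change over slot $t$. Write $\mathbb E_t$ for expectation given the past and $\mathbf s(t)$; turns not yet made are not part of the past. Until $k$ is chosen, constants do not depend on it.

A discharge is *late* if it is the $k$-th or a later discharge of that vehicle. Let $L(t)$ be the number of late discharges in slot $t$. Every other discharge removes $\xi_v$ from one coordinate of $\mathbf Y$ and adds it to the next, if there is one. Therefore

$$\mathbb E_t\sum_j\tilde w_j\Delta Y_j\le\xi_{\max}\sum_j\tilde w_j\lambda_j-\sum_j\tilde P_j\!\!\sum_{v\text{ discharged from }j}\!\!\xi_v+C\nu L(t).\tag{2}$$

For the first term, Definition 2 gives $\sum_j\tilde w_j\lambda_j=\sum_j\tilde P_jf_j\le\rho\Pi$.

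For the second term, we have $|\tilde P_j-P_j|\le C|e|$. A green movement has $P_j\ge0$. If it discharges fewer than $c_j$ vehicles, then also $P_j\le b_jc_j$. So (1) implies

$$\sum_j\tilde P_j\!\!\sum_{v\text{ discharged from }j}\!\!\xi_v\ \ge\ \xi_{\min}\sum_jc_js_jP_j-C(1+|e|)\ \ge\ \xi_{\min}\Pi-C'(1+|e|).$$

Each movement can be green alone, so $\Pi\ge\max_j\tilde P_j^+$. The matrix $(\mathbf I-\mathbf r)^{-1}$ is nonnegative, so $\tilde{\mathbf w}\le(\mathbf I-\mathbf r)^{-1}\tilde{\mathbf P}^+$. It follows that $\Pi\ge(\nu-1)/C$.

Now use $\rho\xi_{\max}<\xi_{\min}$, the inequality $\Delta\nu\le\Delta(\nu^2)/(2\nu)$, and the bounded second moments of $\Delta Y_j$. We obtain constants $\epsilon>0$ and $C_1$ with

$$\mathbb E_t\Delta\nu\le-2\epsilon+C\,\frac{1+|e|}{\nu}+C_1L(t).\tag{3}$$

To remove the last term, let $G(t)$ be the expected number of late discharges still to be made by the vehicles present, given their histories. Then $0\le G\le Cz$ and $\mathbb E_t\Delta G=\epsilon_k-L(t)$. Here $\epsilon_k$ is the expected number of late discharges of the vehicles arriving in one slot. Routes have finite mean length, so $\epsilon_k\to0$. Fix $k$ with $C_1\epsilon_k\le\epsilon$, and put $V=\nu+C_1G$. By (3),

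$$\mathbb E_t\Delta V\le-\epsilon+C\,\frac{1+|e|}{\nu},\qquad \mathbb E_t(\Delta V)^2\le C.$$

We have $|e|\le z^y\le C\nu$. Lemma 2 then gives $z\le C(V+Z_t)$ and $V\le C(\nu+Z_t)$. In particular, $V(1+|e|)/\nu\le C(1+|e|+Z_t)$. Hence

$$\mathbb E\Delta(V^2)\le-2\epsilon\,\mathbb EV+C\,\mathbb E|e|+C\le-\epsilon'\,\mathbb Ez(t)+C'$$

for some $\epsilon'>0$, where the last step uses Lemma 1 with a small $\zeta$. Summing over $t<T$ and dividing by $T$ proves the theorem. ∎

**Corollary 1 (Calibration by origin).** MP control calibrated by origin is strongly stable whenever

$$\rho<\frac{\inf_v\,\xi_v/\hat\xi_v}{\sup_v\,\xi_v/\hat\xi_v}.$$

In particular, it is throughput optimal if the estimates are correct up to a common factor. Raw counts are throughput optimal under homogeneous penetration.

*Proof of Corollary 1.* The mean weight of vehicle $v$ is proportional to $\xi_v/\hat\xi_v$. Apply Theorem 1. ∎

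## 5. Worst-Case Evaluation

This section shows that the condition in Theorem 1 cannot be relaxed to any larger threshold.

**Theorem 2 (Instability above the penetration ratio).** Let $0<\xi_{\min}<\xi_{\max}\le1$ and $\xi_{\min}/\xi_{\max}<\rho_0<1$. There is a network with load below $\rho_0$, in which one origin has constant penetration rate $\xi_{\max}$ and all others have $\xi_{\min}$, such that under raw counts and any tie-breaking rule:

1. with positive probability, no vehicle ever leaves the network;
2. $z(t)\to\infty$ almost surely.

The same statement holds for calibration by movement.

The mechanism is as follows. A platoon with few CVs transmits CVs slowly, even at saturation flow. Back-pressure passes this low rate on to the traffic behind it, so the platoon acts as a moving bottleneck. A long corridor containing many such platoons keeps a much larger count at its entrance than at its end. If a small share of the exiting traffic turns back to the entrance, the exit then has negative pressure and stays red. The platoons are produced by the controller itself, at a merge further upstream.

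### 5.1 The network

A *section* of length $\ell$ consists of $\ell$ movements in series. The first $\ell-1$ have saturation flow $\lceil\kappa\rceil$. The saturation flow of the last is the *capacity* of the section. The sections are connected as follows:

$$\mathsf B,\ \mathsf D\ \longrightarrow\ \underbrace{0\to1\to\cdots\to n}_{\text{generator}}\ \longrightarrow\ \mathsf R\ \longrightarrow\ \underbrace{1'\to\cdots\to H'}_{\text{amplifier}}\ \longrightarrow\ \mathsf E.$$

| Section | Length | Capacity |
|---|---|---|
| $\mathsf B$ | $N$ | $c_{\mathsf B}=1-\gamma$ |
| $\mathsf D$ | $\lceil\varphi N^2/(1+2\delta)\rceil$ | $c_{\mathsf D}$ |
| $0$ | $M$ | $1$ |
| $1,\dots,n$ and $1',\dots,H'$ | $1$ | $1$ |
| $\mathsf R$ | $\lceil4\delta N^2\rceil$ | $1$ |
| $\mathsf E$ | $\lceil2N^2/r\rceil$ | $1$ |

A vehicle discharged from the end of $\mathsf E$ returns to the start of $\mathsf R$ with probability $r$ and otherwise leaves. The last movements of $\mathsf B$ and $\mathsf D$ conflict. There are no other conflicts.

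*Bright* vehicles arrive at the start of $\mathsf B$ at rate $a$, with penetration rate $\xi_{\max}$. *Dim* vehicles arrive at the start of $\mathsf D$ at rate $\varphi$, with penetration rate $\xi_{\min}$. Every other movement receives *stray* vehicles with penetration rate $\xi_{\min}$, at equal rates summing to $\eta/2$, where $\eta=N^{-7}$. These small demands only serve to make a certain state reachable.

The parameters are chosen in the following order.

1. Take $a\in(1/\kappa,\rho_0)$ and a rational $c_{\mathsf D}\in(1,\kappa)$. Put $\delta=(\kappa a-1)/4$ and $C_0=2\kappa+\kappa/(c_{\mathsf D}-1)$.
2. Take $\varphi,r>0$ and a rational $\gamma\in(0,(1-a)/2]$ so small that
$$\frac{a+\varphi}{1-r}<\rho_0,\qquad\frac a{1-\gamma}+\varphi<\rho_0,\qquad\frac{(1-a)\delta}{32\gamma}\ge\kappa(C_0+\kappa)+1.\tag{4}$$
3. Put $g_1=\gamma\delta/10$ and $g_2=\delta/2$. Take an integer $M\ge\max\{64\kappa,\,2\kappa/g_1\}$.
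4. Take $\varepsilon\in(0,1/2)$ so small that any $\alpha_{\mathsf D},\alpha_{\mathsf R},\alpha_{\mathsf E}$ within $\varepsilon(2/\varphi+1/\delta)$ of $1$ satisfy
$$\alpha_{\mathsf R}\in[\tfrac12,2],\qquad(1+2\delta)\frac{\alpha_{\mathsf D}}{\alpha_{\mathsf R}}\in[1+\tfrac32\delta,\,1+\tfrac52\delta],\qquad\frac{\alpha_{\mathsf E}}{\alpha_{\mathsf R}}\in[\tfrac23,\tfrac43].\tag{5}$$
5. Take $n$ so large that
$$\delta n-\kappa C_0M-\delta(M+n)/4\ge1,\qquad\kappa C_0M\le\varepsilon n/2.\tag{6}$$
Put $\Theta=C_0M+\kappa n+(M+n)\delta/\gamma$, $A=3\kappa\Theta$ and $\mu=10A$. Then $\mu\ge10/\varepsilon$.
6. Take $H$ and $T$ from Lemma 5 below, and an integer $K\ge T/n$. Finally, take $N$ large.

By (4), the load is below $\rho_0$ for large $N$. Rates are given per unit time, and one slot lasts a common denominator of the capacities. Constants in $O(\cdot)$ may depend on all these parameters except $N$.

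We give bright, dim and stray vehicles *mass* $\kappa$, $1$ and $0$, respectively. Apart from strays, mass is the expected CV count divided by $\xi_{\min}$. Section $j$ holds mass $m_j$, and its *level* $U_j$ is $m_j$ divided by its length.

### 5.2 Fluid dynamics

We first study a deterministic model, which Section 5.3 derives as a limit of the network. In it, the four long sections have constant levels $u_{\mathsf B}=\sigma$, $u_{\mathsf D}$, $u_{\mathsf R}=1$ and $u_{\mathsf E}$. Define

$$g=\frac{c_{\mathsf D}(\sigma-u_{\mathsf D})}{c_{\mathsf D}-c_{\mathsf B}},\qquad x=\sigma-g,$$

and assume

$$g\in[g_1,g_2],\qquad u_{\mathsf D}\in[1+\tfrac32\delta,\,1+\tfrac52\delta],\qquad u_{\mathsf E}\in[r/3,\,2r/3].\tag{7}$$

Then $1<x<u_{\mathsf D}<\sigma\le\kappa a-\delta$ and $\kappa a<\kappa c_{\mathsf B}$. The number $x$ is the switching level of the merge, because

$$c_{\mathsf D}(u_{\mathsf D}-u_0)-c_{\mathsf B}(\sigma-u_0)=(c_{\mathsf D}-c_{\mathsf B})(x-u_0).\tag{8}$$

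Downstream of the merge, mass moves as one FIFO stream. Each point of the stream is labeled by the mass ahead of it. A label interval is *bright* or *dim* if it consists of that type only. Let $q_j$ be the mass flow out of section $j$, and $q_{\rm in}$ the flow into section $0$. Levels and cumulative flows are Lipschitz functions of time $\theta$, and the following rules hold almost everywhere.

- **(F1)** $\sigma\ge u_0\ge\dots\ge u_n\ge1\ge u_{1'}\ge\dots\ge u_{H'}\ge u_{\mathsf E}$. Also $M\dot u_0=q_{\rm in}-q_0$, and the level of a section of length one changes at its inflow minus its outflow.
- **(F2)** For each section $j$ from $0$ to $H'$, we have $0\le q_j\le\kappa$, and $q_j\le1$ while a dim interval passes its end. If its level exceeds the next level, then $q_j\ge1$, with $q_j=\kappa$ while a bright interval passes.
- **(F3)** If $u_0<x$, the inflow is dim and $q_{\rm in}=c_{\mathsf D}$. If $x<u_0<\sigma$, it is bright and $q_{\rm in}=\kappa c_{\mathsf B}$. If $u_0=x$, then $q_{\rm in}$ lies between these two values. If $u_0=\sigma$, it is bright and $q_{\rm in}\le\kappa c_{\mathsf B}$.

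Two Lipschitz functions have equal derivatives almost everywhere on the set where they agree. Thus, if $u_0=\dots=u_i$ and the next level is smaller, then

$$(M+i)\,\dot u_0=q_{\rm in}-q_i.\tag{9}$$

We call sections $0,\dots,i$ the *leading plateau*.

**Lemma 3 (Minimum flow).** Almost everywhere, $q_j\ge1$ for every section from $0$ to $H'$. In particular, dim intervals pass at rate exactly $1$.

*Proof of Lemma 3.* Treat the roads $0,\dots,n$ and $\mathsf R,1',\dots,H'$ separately. Suppose the smallest outflow on a road is below $1$, and let $j$ be the first section attaining it. By (F2), its level equals the next level, whose derivative is nonpositive. So $\dot u_j\le0$. If $j$ were not the first section of the road, its predecessor would have outflow at most $q_j$, contrary to the choice of $j$.

So $j$ is the first section. If $j=0$ and $u_0<\sigma$, then $q_{\rm in}>1$ and $\dot u_0>0$, a contradiction. Otherwise $\dot u_j=0$, and $u_j$ exceeds the constant level that follows the road. The sections sharing the level $u_j$ then all have the same outflow. The last of them has outflow at least $1$ by (F2), again a contradiction. ∎

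**Lemma 4 (The merge generates platoons).** Suppose that at time $0$ the generator holds only bright mass and $\sigma-g/2\le u_0\le\sigma$. Then there is a time $\theta^*\in[n,\Theta]$ with the following properties.

(a) At $\theta^*$, the generator holds only bright mass and $\sigma-g/4\le u_0<\sigma$.

(b) The dim mass admitted during $[0,\theta^*]$ forms one platoon, of mass between $M$ and $\kappa C_0M$. We have $u_0<x$ in the interior of its admission period, and $u_0>x$ after that period. The platoon has left the generator strictly before $\theta^*$.

(c) Let $\Sigma$ be $\kappa a\theta^*$ minus the bright mass admitted. Then $\Sigma\ge1$ if $g\le2g_1$, and $\Sigma\le-1$ if $g\ge g_2/2$.

*Proof of Lemma 4.* Put $T_g=(M+n)g/(\kappa\gamma)$. The cycle has four stages.

*Stage 1: draining.* While only bright mass is being discharged and $u_0>1$, equation (9) gives

$$\dot u_0\le\frac{q_{\rm in}-\kappa}{M+n}<0.\tag{10}$$

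So $u_0$ reaches $x$ at a time $\theta_1\le T_g$. Until then, $q_{\rm in}=\kappa c_{\mathsf B}$ almost everywhere.

*Stage 2: forming the platoon.* By (10), $u_0<x$ after $\theta_1$, at least until the first dim mass reaches the end of section $0$. This takes time at most $Mx$, by Lemma 3. Section $0$ is then entirely dim and discharges at rate $1$. Its level rises at rate $(c_{\mathsf D}-1)/M$ and returns to $x$ within time $M(x-1)/(c_{\mathsf D}-1)$.

At that moment, section $0$ holds dim mass $Mx$, so its outflow remains $1$ for a further time $Mx$. Its inflow exceeds $1$ whenever $u_0<\sigma$. Hence $u_0$ immediately rises above $x$, which ends the platoon. It reaches $\sigma$ within time $Mg/(\kappa c_{\mathsf B}-1)\le M/8$ and stays there.

The stage ends when the rear of the platoon leaves section $0$. It lasts at most $C_0M$, so the platoon has mass between $M$ and $\kappa C_0M$.

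*Stage 3: passage of the platoon.* Suppose that $u_0=\dots=u_{j-1}=\sigma$ when the rear enters section $j$. This holds for $j=1$. Since $u_j\le\sigma\le M$, section $j$ is entirely dim at that moment. The rear therefore stays in it for a time between $1$ and $\sigma$, during which $q_j=1$. Consider the deficit

$$\Gamma=M(\sigma-u_0)+\sum_{i=1}^j(\sigma-u_i).$$

Initially $\Gamma\le\sigma-1<Mg/2$. While $\Gamma<Mg$, we have $u_0>x$, so everything behind the rear is bright.

At almost every such time with $\Gamma>0$, we have $u_0<\sigma$. Otherwise the leading plateau would end before section $j$, and (9) would give $\dot u_0<0$ on the set $\{u_0=\sigma\}$. Consequently, while $\Gamma>0$,

$$\dot\Gamma=1-\kappa c_{\mathsf B}<-(\sigma-1).$$

So $\Gamma$ never increases, and it vanishes within time $1$. This proves the hypothesis for $j+1$.

When the rear leaves section $n$, the generator is bright and all its levels equal $\sigma$. The stage lasts between $n$ and $\sigma n$. It admits bright mass exactly $\sigma n$.

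*Stage 4: partial draining.* Wait a further time $T_g/4$, and call the resulting time $\theta^*$. By (10), $u_0$ decreases strictly. While $u_0>x$, the generator loses mass at rate at most $\kappa\gamma$. Since $u_0$ is its largest level, $u_0\ge\sigma-g/4$ throughout. This proves (a), (b) and $n\le\theta^*\le\Theta$.

For (c), first let $g\le2g_1$. Then, by (6),

$$\Sigma\ge\kappa an-\sigma n-\kappa C_0M-\tfrac54\kappa T_g\ge\delta n-\kappa C_0M-\delta(M+n)/4\ge1.$$

Now let $g\ge g_2/2=\delta/4$. Stages 1 and 4 admit bright mass at rate $\kappa c_{\mathsf B}$, and $c_{\mathsf B}-a\ge(1-a)/2$. So, by (4),

$$\Sigma\le\kappa(C_0M+\kappa n)-\kappa(c_{\mathsf B}-a)\frac{T_g}4\le(M+n)\Big(\kappa(C_0+\kappa)-\frac{(1-a)\delta}{32\gamma}\Big)\le-1.\qquad∎$$

**Lemma 5 (Sparse platoons throttle a long corridor).** There are $H$ and $T$, depending only on $\varepsilon$, $\mu$ and $r$, with the following property. Suppose that every label interval of length $\mu$ in the stream leaving $\mathsf R$ contains a dim interval of length $1$. Then, for every $\theta\ge T$, the mass entering $\mathsf E$ during $[0,\theta]$ lies between $\theta$ and $(1+\varepsilon/2)\theta$.

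*Proof of Lemma 5.* The lower bound is Lemma 3. For the upper bound, choose markers $d_1<d_2<\cdots$ in the stream that leaves $\mathsf R$ after time $0$. Each marker is the rear of a dim interval of length $1$. The first lies within $\mu$ of the front, and $\mu\le d_i-d_{i-1}\le2\mu$.

Let $J_i(\theta)\in\{1,\dots,H\}$ be the amplifier section containing marker $i$, with $J_i=H$ after it leaves. Put $h=\lceil6\mu/r\rceil+1$.

Suppose that marker $i\ge2$ enters section $j\le H-h$ when that section has level $v$. Since $v\le1$, the section is entirely dim, so the marker stays in it for time $v$.

Every level is at least $r/3$. Sections $j,\dots,H$ therefore hold more than $2\mu$, and marker $i-1$ is still among them at the moment of entry. By (F1), each of them holds at most $v$ at that moment. Hence

$$(J_{i-1}-j+1)\,v\ge d_i-d_{i-1}.$$

Since $J_{i-1}$ never decreases, the integral of $J_{i-1}-J_i+1$ over this stay is at least $d_i-d_{i-1}$. Over a complete passage of marker $i$, the integral is at least $(H-h)(d_i-d_{i-1})$.

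At any time, the amplifier contains at most $H/\mu+1$ markers. Their differences $J_{i-1}-J_i$ telescope to at most $H-1$. So the integrands sum to at most $H(1+1/\mu)$. Summing over the markers $i\ge2$ that have left by time $\theta$ gives

$$(H-h)\sum_i(d_i-d_{i-1})\le H(1+1/\mu)\,\theta.$$

The mass that has entered $\mathsf E$ exceeds $\sum_i(d_i-d_{i-1})$ by at most $H+3\mu$. Since $1/\mu\le\varepsilon/10$, it suffices to take $H$ large and then $T$ large. ∎

### 5.3 From fluid dynamics to the stochastic network

By analogy with Section 5.2, define

$$g(t)=\frac{c_{\mathsf D}}{c_{\mathsf D}-c_{\mathsf B}}\cdot\frac{U_{\mathsf B}(t)-U_{\mathsf D}(t)}{U_{\mathsf R}(t)}.$$

**Starting configuration.** Fix $t_0\ge N^8$, and shift the clock so that the following configuration occurs at time $t_0$.

- Sections $\mathsf D$, $\mathsf R$ and $\mathsf E$ hold dim masses $\varphi t_0$, $4\delta t_0$ and $t_0$.
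- The amplifier is dim and has level $U_{\mathsf R}$.
- Section $\mathsf B$ is bright, and $g(t_0)=g_2/2$.
- The generator is bright and has level $U_{\mathsf B}-g(t_0)U_{\mathsf R}/4$.

Mass is spread evenly within each section, with an $O(1)$ rounding error per movement. These initial vehicles are declared bright or dim wherever they entered. Their CVs are evenly spaced, with frequency $\xi_{\max}$ or $\xi_{\min}$, respectively.

**Regular continuations.** List the bright vehicles from downstream to upstream and then in order of arrival. List the dim vehicles likewise. A continuation is *regular* if the following hold for all $t\ge t_0$.

- The numbers of bright and dim arrivals since $t_0$ are within $\eta t$ of their means, and at most $\eta t$ strays have entered.
- In every consecutive part of either list that has arrived by time $t$, the number of CVs is within $\eta t$ of the size of that part times its penetration rate.

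By the strong law of large numbers, for fixed $N$ the probability of a regular continuation tends to one as $t_0\to\infty$. The next two lemmas are deterministic and hold for every tie-breaking rule.

**Lemma 6 (The controller sees the levels).** On a regular continuation, the following hold until the last movement of $\mathsf E$ first discharges.

(a) Every movement of section $j$ holds $\xi_{\min}U_j(t)+O(t/N^3)$ CVs.

(b) Along the road from $0$ to $\mathsf E$, each level is at least the next level minus $O(t/N^3)$.

*Proof of Lemma 6.* The bright vehicles on a movement are consecutive in their list, and so are the dim ones. Its CV count is therefore $\xi_{\min}$ times its mass, up to $O(\eta t)$. It remains to show that mass stays evenly spread within a section.

Number its movements $1,\dots,\ell$. Let $F_i$ be the mass discharged by movement $i$ since $t_0$, counting strays with mass $1$ for this purpose. Let $F_0$ be the corresponding inflow from upstream. For $\mathsf B$ and $\mathsf D$, use the mean inflow instead. Both $F_0$ and $F_\ell$ grow at rate at most $\kappa$. Put

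$$\psi_i=(1-i/\ell)F_0+(i/\ell)F_\ell-F_i.$$

For $0<i<\ell$, the pressure of movement $i$ divided by $\xi_{\min}$ is $2\psi_i-\psi_{i-1}-\psi_{i+1}+O(\eta t)$. Take $\omega=C\eta t$, with $C$ so large that this error, and the change of any $\psi_i$ in one slot, are below $\omega/4$.

We show by induction over slots that $|\psi_i|\le\omega\,i(\ell-i)$. If $\psi_i$ is within $\omega/2$ of the upper bound, then $2\psi_i-\psi_{i-1}-\psi_{i+1}\ge\omega$. Movement $i$ is then green and, for large $C$, has enough vehicles to discharge at its saturation flow $\lceil\kappa\rceil$. So $\psi_i$ does not increase. If $\psi_i$ is within $\omega/2$ of the lower bound, movement $i$ is red, so $\psi_i$ does not decrease. This completes the induction.

The masses within a section thus differ by $O(\ell^2\eta t)=O(t/N^3)$, which proves (a).

The difference between two consecutive levels decreases only when the upstream section discharges. This requires nonnegative pressure, and the decrease in one slot is $O(1)$. So (b) follows from (a) and the starting configuration. ∎

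We say that the network is *trapped* at time $\tau$ if the following four conditions hold.

- **(T1)** The last movement of $\mathsf E$ has not discharged since $t_0$.
- **(T2)** $|m_{\mathsf D}-\varphi\tau|\le\varepsilon\tau$ and $|m_{\mathsf E}-\tau|\le\varepsilon\tau$.
- **(T3)** $g(\tau)\in[g_1,g_2]$, the generator holds no dim vehicle, and $U_{\mathsf B}-g(\tau)U_{\mathsf R}/2\le U_0\le U_{\mathsf B}$.
- **(T4)** The stream admitted at the merge since $t_0$, ignoring strays, can be cut into consecutive pieces of mass at most $A\tau/N^2$. A piece completed at time $t$ contains a run of dim vehicles of mass at least $Mt/(8N^2)$.

For large $N$, the network is trapped at $t_0$.

**Lemma 7 (The trap persists).** If $N$ is large enough, the following holds for every $t_0\ge N^8$ and every regular continuation. A network that is trapped at time $\tau$ is trapped at some later slot.

*Proof of Lemma 7.* Otherwise there is a sequence of counterexamples with $N\to\infty$. Put $y=U_{\mathsf R}(\tau)$. We pass to subsequences freely.

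*Step 1: levels at time $\tau$.* Up to time $\tau$, the total mass at time $t$ is $(\kappa a+\varphi)t+O(t/N)\le\kappa t$. So $U_{\mathsf D}$ and $U_{\mathsf R}$ are $O(\tau/N^2)$. By (T3) and Lemma 6, section $\mathsf B$, the generator and the amplifier together hold mass $O(\tau/N)$. Condition (T2) then gives $|m_{\mathsf R}-4\delta\tau|\le3\varepsilon\tau$. Hence

$$(U_{\mathsf D},U_{\mathsf R},U_{\mathsf E})=\big((1+2\delta)\alpha_{\mathsf D},\ \alpha_{\mathsf R},\ \tfrac r2\alpha_{\mathsf E}\big)\,\tau/N^2,$$

with factors to which (5) applies. In particular, $\tau/(2N^2)\le y\le2\tau/N^2$, and the levels divided by $y$ satisfy (7).

*Step 2: the fluid limit.* Write $t=\tau+y\theta$, and divide masses and levels by $y$. On bounded intervals of $\theta$, the level of $\mathsf B$ changes by $O(y/N)$, and those of $\mathsf D$, $\mathsf R$ and $\mathsf E$ by $O(y/N^2)$. The errors in Lemma 6 and the number of strays are $o(y)$. The last movement of $\mathsf E$ has pressure at most $\xi_{\min}(2r/3-r+o(1))y<0$, so it stays red.

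Up to vanishing rounding errors, the cumulative flows are uniformly Lipschitz in time, and the cumulative dim mass is 1-Lipschitz in the label. Measure labels from the end of the generator, or from the end of the amplifier, at time $\tau$. By the Arzelà–Ascoli theorem, all these functions converge locally uniformly along a subsequence.

The limit satisfies (F1)–(F3). Indeed, Lemma 6(b) gives the ordering of the levels from section $0$ onward, and both approaches to the merge are red when $u_0>\sigma$. A section of capacity $1$ discharges at most one vehicle per unit time. By Lemma 6(a), it discharges at exactly this rate near any time at which its limiting level exceeds the next. This gives (F2). Rule (F3) follows from Lemma 6(a) and (8), since one approach is green whenever $u_0<\sigma$.

*Step 3: the stream in $\mathsf R$.* Every label in $\mathsf R$ is at least $m_{\mathsf E}\ge\tau/2$. A piece from (T4) that lies in $\mathsf R$ was therefore completed no earlier than $\tau/(2\kappa)$. Its dim run has mass at least $M\tau/(16\kappa N^2)\ge2y$.

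The stream consists of the initial dim vehicles, then the initial content of the generator, and then the pieces. That content and each piece have mass at most $2Ay$. So a label interval of mass $\mu y=10Ay$ in $\mathsf R$ contains either initial dim mass $y$ or a complete piece. The limit thus satisfies the hypothesis of Lemma 5.

*Step 4: renewal.* By (T3), Lemma 4 applies $K$ times in succession. Let $\bar\theta\in[Kn,K\Theta]$ be the total duration, so that $\bar\theta\ge T$. Let $\tau'$ be the slot boundary nearest to $\tau+y\bar\theta$. We check that the network is trapped at $\tau'$ for large $N$.

Condition (T1) was shown in Step 2.

By Lemma 4(b) and (6), the dim mass admitted is at most $(\varepsilon/2)(\tau'-\tau)+o(y)$. By Lemma 5, the increase in $m_{\mathsf E}$ is within the same amount of $\tau'-\tau$. So (T2) is preserved.

Section $\mathsf B$ has length $N$, while $U_{\mathsf D}$ and $U_{\mathsf R}$ change by $O(y/N^2)$. Hence

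$$N\big(g(\tau')-g(\tau)\big)\longrightarrow\frac{c_{\mathsf D}}{c_{\mathsf D}-c_{\mathsf B}}\sum_{\text{cycles}}\Sigma.$$

The change in $g$ tends to zero. By Lemma 4(c), it is positive if the limiting $g$ is at most $2g_1$, and negative if the limiting $g$ is at least $g_2/2$. In every case $g(\tau')\in[g_1,g_2]$. Lemma 4(a) gives the bounds on $U_0$ with room to spare.

From any fixed time after the last platoon is admitted, $u_0$ stays strictly above $x$ up to $\bar\theta$. For large $N$, the end of $\mathsf D$ is therefore red throughout that period. Choose this time so early that everything admitted before it leaves the generator strictly before $\bar\theta$, as Lemmas 3 and 4(b) allow. Then no dim vehicle is in the generator at $\tau'$, which completes (T3).

Finally, cut the new stream at the ends of the cycles. Each piece has mass at most $\kappa\Theta y+o(y)\le A\tau'/N^2$. On any compact time interval with $u_0<x$, the end of $\mathsf B$ is red for large $N$. By Lemma 4(b), each piece thus contains a dim run of mass at least $My/2\ge M\tau'/(8N^2)$. This is (T4), and it contradicts the choice of the counterexamples. ∎

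*Proof of Theorem 2.* Fix $N$ as in Lemma 7. Every movement has Poisson arrivals at a positive rate, and $0<\xi_{\min}<1$. So, for any $t_0$, the arrivals of the first slot create the starting configuration with positive probability. For large $t_0$, the continuation is regular with conditional probability at least $1/2$. By Lemma 7, the network is then trapped at arbitrarily late times, and no vehicle ever leaves. This proves statement 1.

The same argument applies at any time at which $z(t)\le k$. The vehicles already present are counted as strays, and $t_0$ is taken large in terms of $k$. Thus the conditional probability of $\{z\to\infty\}$ is at least some $p_k>0$ whenever $z(t)\le k$. By Lévy's zero–one law, this conditional probability converges almost surely to the indicator of $\{z\to\infty\}$. So the event that $z(t)\le k$ infinitely often has probability zero, for every $k$. This proves statement 2.

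Now consider calibration by movement, and put $\xi_*=(a\xi_{\max}+\varphi\xi_{\min})/(a+\varphi)$. Up to $O(\eta)$, the nominal penetration rate is $\xi_{\max}$ on $\mathsf B$, $\xi_{\min}$ on $\mathsf D$, and $\xi_*$ elsewhere. Multiply the lengths of $\mathsf B$ and $\mathsf D$ by $\xi_*/\xi_{\max}$ and $\xi_*/\xi_{\min}$, respectively, and round up. Define the level of each as its mass per movement times the same factor.

Their levels per unit mass are unchanged up to a factor $1+o(1)$. The proof of Lemma 6 now shows that every movement of section $j$ has traffic state $(\xi_{\min}/\xi_*)U_j+O(t/N^3)$. The common factor does not affect (1), so the rest of the proof applies. ∎

### 5.4 The exact price of heterogeneity

**Corollary 2 (Worst-case capacity).** For raw counts, and also for calibration by movement, the largest number $\rho^*$ such that every network of Section 2 with load below $\rho^*$ and constant penetration rates in $[\xi_{\min},\xi_{\max}]$ is strongly stable equals $\xi_{\min}/\xi_{\max}$. Moreover, under raw counts, for any $\xi_{\min}<\xi_{\max}$ there is a stable network with uniform penetration $\xi_{\min}$ that becomes unstable when the rate at one origin is raised to $\xi_{\max}$.

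*Proof of Corollary 2.* By Fatou's lemma, almost sure divergence excludes strong stability. Theorems 1 and 2 then give the first claim when $\kappa>1$. When $\kappa=1$, use Theorem 1 and the fact that no controller stabilizes a load above one. For the second claim, take the network of Theorem 2. Its load is below one, so it is stable under uniform penetration by Theorem 1. ∎

**Remark 1 (Observation conditions).** Tan et al. (2025) assume that every occupied movement has a valid CV observation. In the trap, every movement holds many CVs at all times, so this condition does not prevent the failure. Their analysis replaces the CV state of a movement by a fixed multiple of its full state in expectation. Here that multiple alternates between $\xi_{\min}$ and $\xi_{\max}$, in a pattern created by the controller. Their conclusion for count-based control therefore does not carry over to point-queue networks in which vehicles keep their connection status.

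## 6. Conclusion and Future Work

In FIFO point-queue networks where greens may be withheld, MP control based on CV counts guarantees exactly the fraction $\xi_{\min}/\xi_{\max}$ of capacity. The guarantee depends on the spread of the penetration rates and not on their size. A uniform rate of 1% costs no capacity. Rates of 15% and 30% guarantee one half, and no more without further assumptions on the network. Calibration by origin removes the loss, whereas calibration by the nominal rate of each movement does not.

Several questions remain. First, the networks in Theorem 2 are large and contain a cycle, so better guarantees may hold for acyclic networks or short routes. Second, the case $\rho=\xi_{\min}/\xi_{\max}$ is not decided. Third, the results concern weights that stay fixed as a vehicle travels and queues without storage limits. They do not cover travel-time weights or spillback.

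## Appendix A. List of important variables

| Symbol | Meaning |
|---|---|
| $\mathcal M$, $\mathbf S$ | movements and feasible signal states |
| $c_j$, $r_{ji}$ | saturation flows and turning ratios |
| $\lambda_j$, $f_j$, $\rho$ | exogenous demand, nominal flow and load |
| $z_j$, $z$, $z^y$ | numbers of vehicles in queue $j$, in total, and young |
| $\beta_v$, $\xi_v$, $\kappa$ | vehicle weight, its mean, and $\xi_{\max}/\xi_{\min}$ |
| $b_j$, $w_j$, $P_j$ | scaling constant, traffic state and pressure |
| $a$, $\varphi$, $r$ | bright demand, dim demand and return probability |
| $m_j$, $U_j$ | mass and level of section $j$ |
| $u_j$, $q_j$ | fluid level and fluid mass outflow |
| $\sigma$, $x$, $g$ | fluid level of $\mathsf B$, switching level, and their difference |
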